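\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amsfonts}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Sharp Bounds on the Ambiguity of Single-Range-Aided Inertial Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inertial measurement unit (IMU), a body-frame vector sensor and ranges to one anchor determine the state of a rigid body when its motion is persistently exciting. This paper asks how many states can share one measurement record when no excitation is assumed. The sensors are free of noise and bias, and the reference vector is not collinear with gravity. For any motion and any ranging instants, at most $32$ of the consistent states have an observable linearization. This bound is sharp: one smooth path with bounded acceleration has exactly $32$ consistent states, all of this kind, for every schedule of at least seven instants, including continuous ranging for all time. With ten or more instants, and unless the positions at these instants fit a rational function of time of low degree, the consistent states number at most eight or include a whole circle. Eight is attained, and the motions that lie on such a circle are described explicitly.
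\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation and prior work}
A single ranging anchor is about the lightest infrastructure that can aid an inertial navigation system. Since each range only places the vehicle on a sphere, the remaining information has to come from the motion. \citet{Batista2011} and \citet{Hamel2017} turned this principle into globally convergent position estimators, and \citet{Theodosis2021} treated linear systems with a quadratic output by state augmentation. \citet{Sifour2025} recover position, velocity and attitude from an IMU, one vector measurement and one range. Their observer rests on a $13$-dimensional linear time-varying (LTV) model and a persistence of excitation (PE) condition. \citet{Berkane2026} has since given an exact excitation condition for the uniform observability of lifted integrator chains with range outputs.

These results identify motions for which the state is unique. They do not say what a record leaves undetermined on a given time window, or when the lifted model is unobservable. Local tests cannot answer this question, because several distant states may fit the record exactly while each has an observable linearization. The number of such states is the number of hypotheses that a bank of local filters may have to carry.

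Ambiguities have been counted in neighboring problems. \citet{Pillon2016} and \citet{Jauffret2017} determine the ghost targets in planar range-only tracking of a constant-velocity target, for specific maneuvers of the observer. \citet{Bayat2016} describe indistinguishable states of an underwater vehicle on trimming trajectories, and \citet{Martinelli2014} counts the solutions of visual-inertial initialization. Six distances between two robots with known egomotion give $40$ complex relative poses \citep{Trawny2010,Jiang2017}, and all $40$ can be real \citep{Dietmaier1998}. In the inertial problem, however, the shape of the path is unknown, since it depends on the initial velocity and on the direction of gravity. To our knowledge, no count is available for this problem.

\subsection{Contributions and organization}
We study the noise-free model of \citet{Sifour2025} with an arbitrary set of ranging instants. The first result is that at most $32$ states with an observable linearization share a record, and that $32$ is attained for every schedule of seven or more instants. The upper bound follows from B\'ezout's theorem after a linear elimination. The main work is the construction of a path for which all $32$ solutions are real and survive every further measurement.

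The second result concerns ten or more instants. Unless the sampled path fits a rational function of low degree, the consistent states form at most four groups, each a point, a pair or a circle. A finite ambiguity is then at most eightfold, and this is sharp. Neither result assumes any excitation.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model. Section~\ref{sec:main} states the theorems, Section~\ref{sec:analysis} develops the supporting results, and Section~\ref{sec:examples} constructs the extremal motions. The technical proofs are in the Appendix.

\section{Preliminaries and Notation}\label{sec:notation}
For $x,y\in\mathbb C^3$ we write $x\cdot y=x^\top y$, without conjugation, and $x_i$ is the $i$-th component of $x$. The standard basis is $e_1,e_2,e_3$, the rotation group is $\mathrm{SO}(3)$, and $[x]_\times y=x\times y$. The number of elements of a set $T$, possibly infinite, is $|T|$.

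Let $\mathcal P_k$ be the space of real polynomials in $t$ of degree at most $k$, and let $\mathbb K=\mathbb R(t)$ be the field of real rational functions. For $f\in\mathbb K^3$ we set $\|f\|^2=f\cdot f\in\mathbb K$, which is zero only if $f=0$. The nine-dimensional real space $\mathcal V=(\mathcal P_2)^3$ consists of the uniformly accelerated motions. For $q\in\mathcal V$, the vector $\ddot q$ is constant, and the coefficient of $t^4$ in $\|q\|^2$ is $\|\ddot q\|^2/4$.

A solution of a square polynomial system is \emph{simple} if the Jacobian there is invertible. We use two standard forms of B\'ezout's theorem \citep[Chapters 8 and 12]{Fulton1998} for $\nu$ equations of degree at most two in $\mathbb C^\nu$.
\begin{itemize}
\item[(B1)] The solution set has at most $2^\nu$ irreducible components. Each simple solution is one of them.
\item[(B2)] If the quadratic parts have no common nonzero root, there are exactly $2^\nu$ solutions counted with multiplicity. In particular, $2^\nu$ distinct solutions are then all simple.
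\end{itemize}

\section{Problem Formulation}\label{sec:problem}
Place the anchor at the origin of the inertial frame. The position $p$, velocity $v$ and attitude $R\in\mathrm{SO}(3)$ obey
\begin{equation}\label{eq:model}
\dot p=v,\qquad \dot v=g+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times ,
\end{equation}
where the IMU signals $a^{\mathcal B}$ and $\omega$ are known and continuous on $[0,\infty)$. The outputs are
\begin{equation}\label{eq:outputs}
R(t)^\top m\quad(t\ge0),\qquad \|p(t)\|^2\quad(t\in T).
\end{equation}
The \emph{schedule} $T\subset[0,\infty)$ may be finite or infinite. Throughout the paper, the gravity vector $g$ and the unit vector $m$ are known, constant and non-collinear, so that
\[
g_\perp:=g-(m\cdot g)m\neq0 .
\]

\begin{definition}
Fix a solution $(p,v,R)$ of \eqref{eq:model}, called the true motion. A \emph{candidate} is a solution of \eqref{eq:model} with the same IMU signals and the same outputs \eqref{eq:outputs}. A candidate is \emph{regular} if the linearization along it is observable, that is, if no nonzero perturbation of its initial state preserves \eqref{eq:outputs} to first order.
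\end{definition}

The true motion counts as a candidate. We identify candidates with their initial states, so regular candidates are isolated. The objective is to determine how many candidates there can be.

\section{Main results}\label{sec:main}
We first represent the candidates by quadratic polynomials, and then state the two bounds.

\subsection{Polynomial Model of the Candidates}
Let $(\bar p,\bar v,\bar R)$ solve \eqref{eq:model} with the same IMU signals as the true motion. Then $Q=R\bar R^\top$ is constant, and the vector outputs agree if and only if $Qm=m$. The function
\[
q:=Q\bar p-p
\]
satisfies $\ddot q=Qg-g$. Hence $q\in\mathcal V$ and $\|\bar p\|=\|p+q\|$.

Since $g_\perp\ne0$, the map $Q\mapsto Qg$ is a diffeomorphism from the rotations about $m$ onto the circle of vectors $\gamma$ with $\|\gamma\|=\|g\|$ and $m\cdot\gamma=m\cdot g$. The candidates therefore correspond bijectively to the set $\mathcal G$ of all $q\in\mathcal V$ satisfying
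\begin{subequations}\label{eq:G}
\begin{align}
m\cdot\ddot q&=0,\label{eq:G1}\\
2g\cdot\ddot q+\|\ddot q\|^2&=0,\label{eq:G2}\\
2p\cdot q+\|q\|^2&=0\quad\text{on }T.\label{eq:G3}
\end{align}
\end{subequations}
The candidate is recovered as $\bar p=Q^\top(p+q)$ and $\bar R=Q^\top R$, where $Q$ is the rotation about $m$ taking $g$ to $g+\ddot q$. The true motion is $q=0$.

The perturbations that preserve the vector output to first order are those tangent to the seven-dimensional manifold \eqref{eq:G1}--\eqref{eq:G2}. Thus $q\in\mathcal G$ is regular if and only if $\delta=0$ is the only $\delta\in\mathcal V$ with
\begin{equation}\label{eq:lin}
\begin{gathered}
m\cdot\ddot\delta=0,\qquad (g+\ddot q)\cdot\ddot\delta=0,\\
(p+q)\cdot\delta=0\quad\text{on }T.
\end{gathered}
\end{equation}
Neither \eqref{eq:G} nor \eqref{eq:lin} involves $R$, so the rotation of the vehicle has no effect on the count.

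\subsection{Bounds on the Number of Candidates}

\begin{thm}\label{thm:32}
For the system \eqref{eq:model}--\eqref{eq:outputs}, the following hold.
\begin{itemize}
\item[\textit{i})] For every true motion and every schedule, there are at most $32$ regular candidates. There are none if $|T|\le6$.
\item[\textit{ii})] There is a smooth path $p$ on $[0,\infty)$, with bounded acceleration and never meeting the anchor, such that for every schedule with $|T|\ge7$ there are exactly $32$ candidates, all regular.
\item[\textit{iii})] If $|T|=7$ and the true motion is regular, then it is not the only candidate.
\end{itemize}
\end{thm}

\begin{pf}
If $|T|\le6$, then \eqref{eq:lin} has at most eight equations in nine unknowns, so no candidate is regular. Let $|T|\ge7$. Proposition~\ref{prop:reduction} below gives a subspace $\mathcal N\subset\mathcal V$, of dimension $\nu$ say, and a quadratic map $H:\mathcal N\to\mathcal P_4$ whose zeros are the candidates. A candidate is regular exactly when the derivative $DH$ is injective there, which requires $\nu\le5$.

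Take any finite set of regular candidates. For a generic linear map $L:\mathcal P_4\to\mathbb R^\nu$, they are all simple zeros of $L\circ H$. By (B1), they number at most $2^\nu\le32$. This proves \textit{i}). Item \textit{ii}) is proved in Section~\ref{sec:ex32}.

If $|T|=7$, then $\mathcal N$ is defined in \eqref{eq:N} by $1+3$ linear conditions, so regularity of $q=0$ gives $\nu=5$. The map $H$ is proper, because its quadratic part $\|q\|^2$ is nonzero for $q\neq0$. It is not surjective, because $H(q)(t)\ge-\|p(t)\|^2$ for $t\in T$. Its Brouwer degree is therefore zero. If the simple zero $q=0$ were the only zero, the degree would be $\pm1$. This proves \textit{iii}). \hfill$\square$
\end{pf}

The path in item \textit{ii}) is a rational function of time. The next theorem shows that this is forced.

\begin{definition}
The path $p$ is \emph{exceptional on $T$} if $D(t)p(t)=P(t)$ for all $t\in T$, for some $P\in(\mathcal P_7)^3$ and some nonzero $D\in\mathcal P_5$.
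\end{definition}

If $T$ is an interval of positive length, the non-exceptional paths include all nonconstant sums of sinusoids, all polynomials of degree at least eight, and all splines with two different polynomial pieces inside $T$.

A \emph{circle} in $\mathcal V$ is a set $\{c+A\cos\psi+B\sin\psi:\psi\in\mathbb R\}$, where $c,A,B\in\mathcal V$ and, as polynomials,
\begin{equation}\label{eq:AB}
\|A\|^2=\|B\|^2\ne0,\qquad A\cdot B=0 .
\end{equation}

\begin{thm}\label{thm:8}
Assume that $|T|\ge10$ and that $p$ is not exceptional on $T$.
\begin{itemize}
\item[\textit{i})] The set $\mathcal G$ is a union of at most four sets, each a point, a pair of points or a circle. In particular, at most eight candidates are isolated, and a finite $\mathcal G$ has at most eight elements.
\item[\textit{ii})] The true motion fails to be isolated if and only if there are $A,B\in\mathcal V$ satisfying \eqref{eq:AB} such that
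\begin{equation}\label{eq:axis}
p\cdot A=\|A\|^2,\qquad p\cdot B=0\qquad\text{on }T,
\end{equation}
and either $\ddot A=0$, or $\ddot A=g_\perp$ and $m\cdot\ddot B=0$.
\end{itemize}
Moreover, for every interval $T$ of positive length, some non-exceptional path has exactly eight candidates, all regular and with eight different attitudes.
\end{thm}

\begin{pf}
By Proposition~\ref{prop:plane}, there is $f\in\mathbb K^3$ such that the vectors $f+q$, $q\in\mathcal G$, have the same squared norm and span at most two dimensions over $\mathbb K$. Apply Lemma~\ref{lem:split} with $k=2$ to their Gram matrix. It covers $\mathcal G$ by at most four subsets, in each of which the polynomials $\|q-q'\|^2$ are constant multiples of one polynomial. By Lemma~\ref{lem:circle}, each subset has at most two points or lies on a circle contained in $\mathcal G$. This proves \textit{i}).

By \textit{i}), the point $q=0$ is non-isolated exactly when $\mathcal G$ contains a circle through $0$. Such a circle can be written as $q=A(\cos\psi-1)+B\sin\psi$, and along it
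\[
p\cdot q+\tfrac12\|q\|^2=(\cos\psi-1)(p\cdot A-\|A\|^2)+(p\cdot B)\sin\psi .
\]
So \eqref{eq:G3} holds for all $\psi$ if and only if \eqref{eq:axis} holds. The leading coefficients in \eqref{eq:AB} give $\|\ddot A\|=\|\ddot B\|$ and $\ddot A\cdot\ddot B=0$. The same computation then turns \eqref{eq:G1}--\eqref{eq:G2} into
\[
m\cdot\ddot A=m\cdot\ddot B=g\cdot\ddot B=0,\qquad g\cdot\ddot A=\|\ddot A\|^2 .
\]
These equations hold if $\ddot A=0$. If $\ddot A\ne0$, they say that $\ddot A,\ddot B$ is an orthogonal basis of $m^\perp$ and that $g_\perp=\ddot A$. This proves \textit{ii}). The last assertion is proved in Section~\ref{sec:ex8}. \hfill$\square$
\end{pf}

Condition \eqref{eq:axis} lets the vehicle move arbitrarily along a line, and the line itself may turn. For example, let $m=e_1$, $g_\perp=2e_2$, $A=(-2t,t^2-1,0)$ and $B=(0,0,t^2+1)$. Then \eqref{eq:axis} holds for $p=A+\lambda(t)(t^2-1,2t,0)$ with any $C^2$ function $\lambda$. On these paths, every attitude allowed by the vector sensor belongs to some candidate.

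\section{Observability Analysis}\label{sec:analysis}
This section provides the four results used above. Assume $|T|\ge4$, let $r(t):=p(t)-gt^2/2$, and define the linear space
\begin{equation}\label{eq:N}
\begin{split}
\mathcal N:=\{q\in\mathcal V:\ &m\cdot\ddot q=0,\ \ r\cdot q=\pi_q\text{ on }T\\
&\text{for some }\pi_q\in\mathcal P_3\}.
\end{split}
\end{equation}
The polynomial $\pi_q$ is unique and depends linearly on $q$. Define $H:\mathcal N\to\mathcal P_4$ by
\begin{equation}\label{eq:H}
H(q):=\|q\|^2+t^2g\cdot q+2\pi_q .
\end{equation}
The four coefficients of $\pi_q$ play the role of the four auxiliary states of \citet{Sifour2025}. A similar linearization of sampled ranges appears in \citet{Pacholska2020}. Those methods discard the quadratic relations among the lifted variables, and $H$ restores them.

\begin{prop}\label{prop:reduction}
One has $\mathcal G=H^{-1}(0)$. A point $q\in\mathcal G$ is regular if and only if $DH(q):\mathcal N\to\mathcal P_4$ is injective.
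\end{prop}
The proof is in Appendix~\ref{app:reduction}. For a non-exceptional path, the candidates are confined further, to a plane over $\mathbb K$.

\begin{prop}\label{prop:plane}
Under the assumptions of Theorem~\ref{thm:8}, the $\mathbb K$-span $\mathcal W$ of $\mathcal G$ has dimension at most two. There is $f\in\mathcal W$ such that
\begin{equation}\label{eq:f}
\|f+q\|^2=\|f\|^2\quad\text{in }\mathbb K
\end{equation}
for every $q\in\mathcal G$.
\end{prop}
The proof is in Appendix~\ref{app:plane}. The next lemma is the source of the bound eight. Its idea is related to the flipping of zeros in one-dimensional phase retrieval \citep{Beinert2015}. Here it is applied to Gram matrices, which allows the plane to turn and its center to have poles.

\begin{lem}\label{lem:split}
Let $\Gamma=(\Gamma_{ij})_{i,j\in S}$ be a symmetric matrix over $\mathbb K$, indexed by any set $S$, and let $k\ge0$ be an integer. Assume that:
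\begin{itemize}
\item every $3\times3$ minor of $\Gamma$ is zero;
\item all diagonal entries equal the same $\rho\in\mathbb K$;
\item each $d_{ij}:=2(\rho-\Gamma_{ij})$ lies in $\mathcal P_{2k}$ and is nonnegative on $\mathbb R$.
\end{itemize}
Then $S$ is a union of at most $2^k$ subsets, in each of which all $d_{ij}$ are constant multiples of one polynomial.
\end{lem}
The proof is in Appendix~\ref{app:split}. It remains to identify these subsets.

\begin{lem}\label{lem:circle}
Under the assumptions of Theorem~\ref{thm:8}, let $\mathcal C\subset\mathcal G$ have at least three elements. If all $\|q-q'\|^2$ with $q,q'\in\mathcal C$ are constant multiples of one polynomial, then $\mathcal C$ lies on a circle contained in $\mathcal G$.
\end{lem}
The proof is in Appendix~\ref{app:circle}.

\section{Extremal Motions}\label{sec:examples}

\subsection{A Path with Thirty-Two Candidates}\label{sec:ex32}
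We start from a static problem for three vectors.

\begin{lem}\label{lem:static}
Let $n=(0,1,\beta)$. For all small $\beta>0$, the system
\begin{subequations}\label{eq:static}
\begin{gather}
\begin{gathered}
z_1=0,\qquad n\cdot(z-w)=0,\\
u_1=-5w_3,\qquad u_3=6w_1,
\end{gathered}\label{eq:staticL}\\[2pt]
\begin{gathered}
z\cdot z=1,\qquad z\cdot w=0,\qquad w\cdot w=25,\\
u\cdot w=0,\qquad u\cdot u=900+\beta^2
\end{gathered}\label{eq:staticQ}
\end{gather}
\end{subequations}
has $32$ real solutions $(u,w,z)$, all simple.
\end{lem}
The proof is in Appendix~\ref{app:static}. System \eqref{eq:static} is akin to the assembly problem for three-loop spherical linkages, where the complex root count $32$ also occurs \citep{Wampler2004}. We turn its solutions into motions by two perturbations. The first separates time scales, in the spirit of the degeneration of Gaudin systems to bending flows \citep{Chervov2010}.

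\emph{Step 1: quadratic curves with a common norm.}
Fix $\beta$ as in the lemma. For $\varepsilon>0$, write the elements of $\mathcal V$ as
\[
x(t)=\varepsilon u+tw+\varepsilon t^2z ,
\]
and define
\begin{align*}
b(t)&=\frac{n}{t+1/\varepsilon}+\frac{(-6\varepsilon,\,0,\,t)}{t^2+30\varepsilon^2},\\
F(t)&=\varepsilon^2(900+\beta^2)+25t^2+\varepsilon^2t^4,\\
\mathcal M&=\{x\in\mathcal V: e_1\cdot\ddot x=0,\ b\cdot x\text{ is a polynomial}\}.
\end{align*}
The denominators in $b$ are coprime. So $b\cdot x$ is a polynomial exactly when $n\cdot x(-1/\varepsilon)=0$ and $t^2+30\varepsilon^2$ divides $-6\varepsilon x_1+tx_3$. When $z_1=0$, the remainder of this division is
\[
-6\varepsilon^2(u_1+5w_3)+\varepsilon t\,(u_3-6w_1-30\varepsilon^2z_3).
\]
Thus $\mathcal M$ is defined by
\begin{equation}\label{eq:M}
\begin{gathered}
z_1=0,\qquad n\cdot(z-w+\varepsilon^2u)=0,\\
u_1=-5w_3,\qquad u_3=6w_1+30\varepsilon^2z_3 .
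\end{gathered}
\end{equation}
Comparing coefficients shows that $\|x\|^2=F$ is the system \eqref{eq:staticQ} with $w\cdot w$ replaced by $w\cdot w+2\varepsilon^2u\cdot z$. At $\varepsilon=0$, these nine equations reduce to \eqref{eq:static}. By the implicit function theorem, we can fix $\varepsilon>0$ so that $\dim\mathcal M=5$ and $\|x\|^2=F$ has $32$ distinct simple solutions in $\mathcal M$.

\emph{Step 2: adding the poles.}
For $x\in\mathcal M$, the polynomial $b\cdot x$ has degree at most one, since $b(t)=O(1/t)$ at infinity. Hence
\begin{equation}\label{eq:eta}
\|x\|^2+2\eta\,b\cdot x=F,\qquad x\in\mathcal M,
\end{equation}
is a system of five equations in five unknowns. Fix $\eta>0$ small enough that it still has $32$ distinct simple real solutions $x^1,\dots,x^{32}$. By (B1), it has no others.

The vector $\ddot x^1$ is orthogonal to $e_1$ and has norm $2\varepsilon$. Replacing $(x^j,\eta,F)$ by $(cx^j,c\eta,c^2F)$ with $c>0$ preserves \eqref{eq:eta}, so we may assume $\|\ddot x^1\|=\|g_\perp\|$. Choose the inertial axes so that $m=e_1$ and $g_\perp=\ddot x^1$. The path is
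\begin{equation}\label{eq:path}
p:=x^1+\eta b .
\end{equation}
It is smooth on $[0,\infty)$, its acceleration is bounded, and $\|p\|^2=F+\eta^2\|b\|^2>0$. Together with any $C^1$ attitude $R$, it solves \eqref{eq:model} for $a^{\mathcal B}=R^\top(\ddot p-g)$.

\emph{Step 3: the candidates.}
Let $|T|\ge7$. Up to an affine function of $t$, the vector $r$ equals $\eta b-(m\cdot g)mt^2/2$. Therefore $r\cdot q-\eta\,b\cdot q\in\mathcal P_3$ for every $q\in\mathcal V$ with $m\cdot\ddot q=0$. This gives $\mathcal M\subset\mathcal N$.

Conversely, if $q\in\mathcal N$, then $b\cdot q$ agrees on $T$ with some $\pi\in\mathcal P_3$. The polynomial
\[
(t+1/\varepsilon)(t^2+30\varepsilon^2)(b\cdot q-\pi)
\]
has degree at most six and at least seven roots. It is zero, so $q\in\mathcal M$. Thus $\mathcal N=\mathcal M$, and $\pi_q=r\cdot q$ identically. It follows that
\begin{align*}
H(q)&=\|q\|^2+2p\cdot q\\
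&=\|x^1+q\|^2+2\eta\,b\cdot(x^1+q)-F .
\end{align*}
By Proposition~\ref{prop:reduction}, the candidates are exactly the $32$ polynomials $x^j-x^1$, and all are regular. This proves Theorem~\ref{thm:32}, item \textit{ii}). \hfill$\square$

Two distinct candidates differ by a constant rotation in attitude or by a nonzero polynomial in position. Hence an estimate computed from the record converges to at most one of the $32$.

The path \eqref{eq:path} is also fully three-dimensional. The vectors $n,e_1,e_3$ are independent, as are the fourth derivatives of their coefficients in $b$. So $\int p^{(4)}p^{(4)\top}dt$ is positive definite on every window. For $\omega=0$ and $R=I_3$, this is the excitation matrix of \citet[Lemma~4]{Sifour2025}. It tends to zero on late windows of fixed length, so their uniform condition fails. Positivity on every window is therefore not enough for uniqueness.

\subsection{A Non-Exceptional Path with Eight Candidates}\label{sec:ex8}
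Identify the plane $m^\perp$ isometrically with $\mathbb C$, and define $\kappa\in\mathbb C$ by $2\kappa e^{7\pi\mathrm i/8}=g_\perp$. Let $(\theta_1,\theta_2,\theta_3)=(\pi/8,\pi/4,\pi/2)$. For $\sigma\in\{\pm1\}^3$, set
\begin{align*}
Z_\sigma(t)&=\kappa\prod_{j=1}^3\big(1+e^{\mathrm i\sigma_j\theta_j}(t+1)\big),\\
p_\sigma(t)&=\frac{Z_\sigma(t)}{t+1}+m\sin t .
\end{align*}
Take $p=p_{(1,1,1)}$, and let $T$ be an interval of positive length. The term $\sin t$ makes $p$ non-exceptional.

Since $Z_\sigma(-1)=\kappa$ for all $\sigma$, the difference $q_\sigma=p_\sigma-p$ belongs to $\mathcal V$. It takes values in $m^\perp$, and
\[
\|p_\sigma(t)\|=\|p(t)\|,\qquad g_\perp+\ddot q_\sigma=2\kappa\, e^{\mathrm i\sum_j\sigma_j\theta_j}.
\]
Thus $q_\sigma\in\mathcal G$. The sums $\sum_j\sigma_j\theta_j$ are the eight odd multiples of $\pi/8$ in $(-\pi,\pi)$. The eight attitudes are therefore spaced by $45^\circ$ about $m$.

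To check regularity, let $\delta=\delta_\perp+\delta_m m$ solve \eqref{eq:lin} at $q_\sigma$. Since $\sin t$ is not rational, $\delta_m=0$. Then $\overline{Z_\sigma}\,\delta_\perp=-Z_\sigma\overline{\delta_\perp}$, where the bar conjugates coefficients. The cubics $Z_\sigma$ and $\overline{Z_\sigma}$ have no common root, so $Z_\sigma$ divides $\delta_\perp$, which forces $\delta_\perp=0$.

All eight candidates are thus isolated. By item \textit{i}) of Theorem~\ref{thm:8}, they fill the four available sets, so there are no others. \hfill$\square$

Both examples apply on bounded windows, where the paths are of course bounded. On $[0,\infty)$ the paths are unbounded, and this cannot be avoided. If $p$ is bounded on an unbounded schedule, then \eqref{eq:G3} gives $\|q\|\le2\|p\|$ on $T$. Every $q\in\mathcal G$ is then constant, so velocity and attitude are unique.

\section{Conclusion}
With ideal sensors and any schedule of at least seven ranges, the largest number of regular states that share a single-range inertial record is exactly $32$. With ten or more ranges on a non-exceptional path, at most eight states are isolated, and every other consistent state lies on a circle of consistent states. Both bounds are attained under continuous ranging. For exceptional paths, the bound $32$ concerns regular candidates only, and we have not counted isolated candidates with a singular linearization. Sensor biases and range offsets are not treated.

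\section*{Appendix}

\subsection{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
For $q\in\mathcal N$, the polynomial $H(q)$ equals $2p\cdot q+\|q\|^2$ on $T$, and its $t^4$ coefficient is $(2g\cdot\ddot q+\|\ddot q\|^2)/4$. So $H(q)=0$ implies $q\in\mathcal G$.

Conversely, let $q\in\mathcal G$. By \eqref{eq:G3},
\[
2r\cdot q=-\|q\|^2-t^2g\cdot q\quad\text{on }T,
\]
and the right side lies in $\mathcal P_3$ by \eqref{eq:G2}. Hence $q\in\mathcal N$ and $H(q)=0$.

For $\delta\in\mathcal N$, we have
\[
\tfrac12DH(q)\delta=(q+gt^2/2)\cdot\delta+\pi_\delta .
\]
This polynomial equals $(p+q)\cdot\delta$ on $T$, and its $t^4$ coefficient is $(g+\ddot q)\cdot\ddot\delta/4$. So every $\delta\in\ker DH(q)$ solves \eqref{eq:lin}. Conversely, if $\delta\in\mathcal V$ solves \eqref{eq:lin}, then $r\cdot\delta=-(q+gt^2/2)\cdot\delta$ on $T$, with the right side in $\mathcal P_3$. Hence $\delta\in\mathcal N$ and $DH(q)\delta=0$. \hfill$\square$

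\subsection{Proof of Proposition~\ref{prop:plane}}\label{app:plane}
Let $q^1,\dots,q^s\in\mathcal G$ be a $\mathbb K$-basis of $\mathcal W$. Suppose that $s=3$, and let $Y$ be the matrix with rows $(q^i)^\top$. Then $D=\det Y$ is a nonzero polynomial. It has degree at most five, because the three vectors $\ddot q^i$ lie in $m^\perp$.

By Proposition~\ref{prop:reduction}, $Yr=\pi$ on $T$ for some $\pi\in(\mathcal P_3)^3$. Hence
\[
Dp=\operatorname{adj}(Y)\,\pi+Dgt^2/2\quad\text{on }T.
\]
The right side has degree at most seven, so $p$ is exceptional. This contradiction shows that $s\le2$.

If $s=0$, take $f=0$. Otherwise, the Gram matrix of $q^1,\dots,q^s$ is invertible over $\mathbb K$, since nonzero vectors have nonzero squared norm. So there is $f\in\mathcal W$ with $2f\cdot q^i+\|q^i\|^2=0$ for $i\le s$.

Take any $q^{s+1}\in\mathcal G$, and form the $(s+1)\times4$ matrix with rows $\big((q^i)^\top,\|q^i\|^2\big)$. Consider its minors of order $s+1$. Those within the first three columns vanish identically. Those involving the last column have degree at most $2s+4\le8$. They vanish on $T$, because at each $t\in T$ the last column is a linear combination of the first three, by \eqref{eq:G3}. Since $|T|\ge10$, they vanish identically too.

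The last row is therefore a $\mathbb K$-linear combination of the others. It follows that $2f\cdot q^{s+1}+\|q^{s+1}\|^2=0$, which is \eqref{eq:f}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}
We use induction on $k$. For $k=0$, all $d_{ij}$ are constant. Let $k\ge1$, and define a complex matrix $E$ as follows.
\begin{itemize}
\item[(a)] If $\rho$ vanishes at some $\tau\in\mathbb C$, let $E=\Gamma(\tau)$.
\item[(b)] Otherwise $\rho$ is the reciprocal of a polynomial. Let $E=\lim_{t\to\infty}t^{-2k}\Gamma(t)$.
\end{itemize}
Since $\Gamma_{ij}=\rho-d_{ij}/2$, the matrix $E$ is well defined in both cases. It is symmetric, its diagonal is zero, and its $3\times3$ minors vanish.

We claim that $S$ is a union of two subsets on each of which $E$ vanishes. This is clear if $E=0$. Otherwise choose $a,b$ with $E_{ab}\ne0$. The vanishing of the determinant with rows $a,b,i$ and columns $a,b,j$ gives
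\[
E_{ab}E_{ij}=E_{ia}E_{jb}+E_{ib}E_{ja}.
\]
Taking $i=j$ shows that the sets $\{i:E_{ia}=0\}$ and $\{i:E_{ib}=0\}$ cover $S$. The same identity gives $E_{ij}=0$ whenever $i$ and $j$ lie in the same set. This proves the claim.

Restrict $\Gamma$ to either subset. In case (a), every $d_{ij}$ vanishes at $\tau$, and is therefore divisible by $\chi=(t-\tau)(t-\bar\tau)$. For real $\tau$, this holds because real roots of a nonnegative polynomial are multiple. Then $\Gamma/\chi$ satisfies the assumptions with $k-1$.

In case (b), every $d_{ij}$ has degree less than $2k$. Being nonnegative, it has degree at most $2k-2$. Then $\Gamma$ itself satisfies the assumptions with $k-1$.

By induction, each of the two subsets is a union of at most $2^{k-1}$ sets of the required kind. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:circle}}\label{app:circle}
Let $h$ be one of the nonzero polynomials $\|q-q'\|^2$, and let $\Pi$ be the real span of the differences of elements of $\mathcal C$. By polarization,
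\[
U\cdot U'=\langle U,U'\rangle\,h\qquad(U,U'\in\Pi)
\]
for a real symmetric bilinear form $\langle\cdot,\cdot\rangle$. This form is positive definite. An orthonormal basis of $\Pi$ is independent over $\mathbb K$, so $\dim\Pi\le2$ by Proposition~\ref{prop:plane}.

On a real line in $\mathcal V$ with direction $U$, equation \eqref{eq:f} is quadratic with leading coefficient $\|U\|^2\ne0$. A line thus contains at most two solutions of \eqref{eq:f}. Hence $\dim\Pi=2$, and three chosen points of $\mathcal C$ lie on a unique Euclidean circle in the affine plane spanned by $\mathcal C$. It has the form $q=c+A\cos\psi+B\sin\psi$, with $A,B$ as in \eqref{eq:AB}.

Along this circle, both $\|q\|^2$ and $\|\ddot q\|^2$ are affine functions of $(\cos\psi,\sin\psi)$. So all the equations in \eqref{eq:G} and \eqref{eq:f} are affine in $(\cos\psi,\sin\psi)$. They hold at three distinct points of the circle, and hence on all of it. In particular, the circle lies in $\mathcal G$.

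If some point of $\mathcal C$ were off the circle, a line of the plane through that point and $c$ would contain three solutions of \eqref{eq:f}. This is impossible. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}
\emph{Thirty-two real solutions.}
Let $0<\beta<1/4$. For $\lambda\in[-4,4]$ and signs $\sigma,\sigma'\in\{\pm1\}$, set
\begin{align*}
z&=\sigma\,\frac{(0,\ \lambda-\beta,\ 1+\beta\lambda)}{\sqrt{(1+\beta^2)(1+\lambda^2)}},\\
w&=\big(\sigma'\sqrt{25-\lambda^2},\ \lambda z_3,\ -\lambda z_2\big),\\
u&=(-5w_3,\ u_2,\ 6w_1).
\end{align*}
Then $z\cdot z=1$, $z\cdot w=0$ and $w\cdot w=25$. Also
\[
n\cdot(z-w)=(1+\beta\lambda)z_2-(\lambda-\beta)z_3=0,
\]
so \eqref{eq:staticL} holds. The last two equations of \eqref{eq:staticQ} become
\begin{align}
\lambda\,(u_2z_3-w_1z_2)&=0,\label{eq:last1}\\
u_2^2+25\lambda^2z_2^2-36\lambda^2-\beta^2&=0.\label{eq:last2}
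\end{align}
Taking $\lambda=0$ and $u_2=\pm\beta$ gives eight solutions.

For $\lambda\ne0$, equation \eqref{eq:last1} gives $u_2=w_1(\lambda-\beta)/(1+\beta\lambda)$. Equation \eqref{eq:last2} then reads $\Phi_\beta(\lambda)=0$, where
\begin{align*}
\Phi_\beta(\lambda)={}&\frac{(25-\lambda^2)(\lambda-\beta)^2}{(1+\beta\lambda)^2}
+\frac{25\lambda^2(\lambda-\beta)^2}{(1+\beta^2)(1+\lambda^2)}\\
&-36\lambda^2-\beta^2 .
\end{align*}
This function is continuous on $[-4,4]$, and $\Phi_\beta(0)=24\beta^2>0$. As $\beta\to0$, it tends to
\[
\Phi_0(\lambda)=\lambda^2\Big(14-\lambda^2-\frac{25}{1+\lambda^2}\Big),
\]
which satisfies
\[
\Phi_0(\pm\tfrac12)=-\tfrac{25}{16},\quad \Phi_0(\pm2)=20,\quad \Phi_0(\pm4)=-\tfrac{944}{17}.
\]
For small $\beta>0$, the signs of $\Phi_\beta$ at $-4,-2,-\frac12,0,\frac12,2,4$ therefore alternate. So $\Phi_\beta$ has six distinct nonzero roots in $(-4,4)$, and each gives four solutions through $\sigma$ and $\sigma'$. The pair $(w,z)$ determines $\lambda$, $\sigma$ and $\sigma'$. We thus have $8+6\cdot4=32$ distinct real solutions.

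\emph{Simplicity.}
The four equations \eqref{eq:staticL} are independent and define a five-dimensional space. By (B2), it suffices to show that a complex solution of \eqref{eq:staticL} with
\[
z\cdot z=z\cdot w=w\cdot w=u\cdot w=u\cdot u=0
\]
is zero. If $w=0$, then $u=(0,u_2,0)$ and $z=(0,-\beta z_3,z_3)$, so $u=z=0$.

Suppose $w\ne0$. A subspace of $\mathbb C^3$ on which the dot product vanishes has dimension at most one, so $u$ and $z$ are multiples of $w$. From $u_1w_3=u_3w_1$ we obtain
\[
6w_1^2+5w_3^2=0 .
\]
If $w_1$ or $w_3$ were zero, both would be, and $w\cdot w=0$ would give $w=0$. So both are nonzero. Now $z_1=0$ forces $z=0$, whence $n\cdot w=0$ and $w_2=-\beta w_3$. But then $w\cdot w=(\frac16+\beta^2)w_3^2\ne0$, a contradiction. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Batista et~al.(2011)]{Batista2011}
Batista, P., Silvestre, C., and Oliveira, P. (2011). Single range aided navigation and source localization: Observability and filter design. \emph{Systems \& Control Letters}, 60(8).

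\bibitem[Bayat et~al.(2016)]{Bayat2016}
Bayat, M., Crasta, N., Aguiar, A.P., and Pascoal, A.M. (2016). Range-based underwater vehicle localization in the presence of unknown ocean currents: Theory and experiments. \emph{IEEE Trans. Control Systems Technology}, 24(1).

\bibitem[Beinert and Plonka(2015)]{Beinert2015}
Beinert, R. and Plonka, G. (2015). Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. \emph{J. Fourier Analysis and Applications}, 21(6).

\bibitem[Berkane(2026)]{Berkane2026}
Berkane, S. (2026). Uniform observability criteria for linear time-varying systems. arXiv:2610.34581.

\bibitem[Chervov et~al.(2010)]{Chervov2010}
Chervov, A., Falqui, G., and Rybnikov, L. (2010). Limits of Gaudin algebras, quantization of bending flows, Jucys--Murphy elements and Gelfand--Tsetlin bases. \emph{Letters in Mathematical Physics}, 91.

\bibitem[Dietmaier(1998)]{Dietmaier1998}
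Dietmaier, P. (1998). The Stewart--Gough platform of general geometry can have 40 real postures. In \emph{Advances in Robot Kinematics: Analysis and Control}. Kluwer.

\bibitem[Fulton(1998)]{Fulton1998}
Fulton, W. (1998). \emph{Intersection Theory}, 2nd edition. Springer.

\bibitem[Hamel and Samson(2017)]{Hamel2017}
Hamel, T. and Samson, C. (2017). Position estimation from direction or range measurements. \emph{Automatica}, 82.

\bibitem[Jauffret et~al.(2017)]{Jauffret2017}
Jauffret, C., P\'erez, A.-C., and Pillon, D. (2017). Observability: Range-only versus bearings-only target motion analysis when the observer maneuvers smoothly. \emph{IEEE Trans. Aerospace and Electronic Systems}, 53(6).

\bibitem[Jiang et~al.(2017)]{Jiang2017}
Jiang, B., Anderson, B.D.O., and Hmam, H. (2017). 3D mobile localization using distance-only measurements. arXiv:1711.00793.

\bibitem[Martinelli(2014)]{Martinelli2014}
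Martinelli, A. (2014). Closed-form solution of visual-inertial structure from motion. \emph{International J. Computer Vision}, 106(2).

\bibitem[Pacholska et~al.(2020)]{Pacholska2020}
Pacholska, M., D\"umbgen, F., and Scholefield, A. (2020). Relax and recover: Guaranteed range-only continuous localization. \emph{IEEE Robotics and Automation Letters}, 5(2).

\bibitem[Pillon et~al.(2016)]{Pillon2016}
Pillon, D., P\'erez-Pignol, A.-C., and Jauffret, C. (2016). Observability: Range-only vs. bearings-only target motion analysis for a leg-by-leg observer's trajectory. \emph{IEEE Trans. Aerospace and Electronic Systems}, 52(4), 1667--1678.

\bibitem[Sifour et~al.(2025)]{Sifour2025}
Sifour, O., Berkane, S., and Tayebi, A. (2025). Cascaded tightly-coupled observer design for single-range-aided inertial navigation. arXiv:2512.06198.

\bibitem[Theodosis et~al.(2021)]{Theodosis2021}
Theodosis, D., Berkane, S., and Dimarogonas, D.V. (2021). State estimation for a class of linear systems with quadratic output. \emph{IFAC-PapersOnLine}, 54(9).

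\bibitem[Trawny et~al.(2010)]{Trawny2010}
Trawny, N., Zhou, X.S., Zhou, K., and Roumeliotis, S.I. (2010). Interrobot transformations in 3-D. \emph{IEEE Trans. Robotics}, 26(2).

\bibitem[Wampler(2004)]{Wampler2004}
Wampler, C.W. (2004). Displacement analysis of spherical mechanisms having three or fewer loops. \emph{ASME J. Mechanical Design}, 126(1).

\end{thebibliography}
\end{document}
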